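# SHARP VARIANCE RATES FOR SMOOTH OBSERVABLES WHEN MCMC SWITCHES AMONG $K$ PROPOSALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Markov chain can reduce estimation variance by using its current state to choose among $K$ fixed proposals. We determine how far this can go when the proposals, the selection rule and the acceptance rule are all optimized. Observables are functions of an $m$-dimensional statistic that is uniform on a cube under the target, and estimates are ordinary ergodic averages. For functions with bounded Lipschitz gradient, the smallest worst-case asymptotic variance has order $K^{-8/(3m)}$. For Hölder smoothness $1\le s\le2$, it has order $K^{-4s/((s+1)m)}$. The lower bound covers every target-invariant rule, even one that inspects all $K$ candidates or is randomly mixed with reversible local moves. Given exact block conditionals, an explicit nonreversible sampler attains it with one draw per step and no rejection. For the same observables, reversible samplers have worst-case variance of at least constant order, and sweeping through $K$ strata gives $K^{-2/m}$.

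## 1 INTRODUCTION

A sampler with several proposal distributions must decide which one to use next. Anonymous (2027) divide the state space into $K$ blocks, fit one proposal to each, and discourage reuse of the component associated with the current state. They identify a condition, *calibration*, under which this *scalar switching* rule cannot increase the asymptotic variance of any observable. They also show that always proposing from the current block freezes the block label as the fits become exact.

These results compare particular rules. We ask for the limit of the whole design: how small can the variance be with $K$ components, if both the components and the rule may be chosen freely?

Stratified sampling suggests an answer. A draw from one of $K$ equal cells in $m$ dimensions has a random offset of order $K^{-1/m}$, so a sweep through the cells has variance of order $K^{-2/m}$ per step. This answer is too pessimistic. After seeing the offset, the chain can select a component that cancels most of it. The next draw has a new offset, which can be cancelled in turn. For this to work repeatedly, blocks must alternate between fixing a coarse digit of the state and fixing a fine digit.

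Our main result is that this construction has worst-case variance of order $K^{-8/(3m)}$ for observables with bounded Lipschitz gradient, and that no rule with $K$ state-independent candidates has a better order.

**Contributions.** We prove matching upper and lower bounds, without logarithmic factors, in every dimension and for smoothness $1\le s\le2$ (Theorem 1). We find the optimal orders for scalar switching, for reversible rules, and for label-to-label selectors with an exact mixture (Proposition 2). We also show that the additional cost of rejection has the same order as the rejection rate (Theorem 1 and Corollary 3). All proofs are in Appendix A.

## 2 RELATED WORK

**Mixture and multiple-candidate samplers.** Scalar switching builds on the reversible mixture proposals of Tran et al. (2016). Pozza & Zanella (2024) bound the spectral gap of reversible samplers that choose among $K$ candidates. Bertholom et al. (2026) order several reversible samplers with independent candidates, including iterated sampling–importance resampling (i-SIR), and obtain exact convergence rates. We use the two-stage description of Pozza & Zanella, but require state-independent candidates and drop reversibility. Our criterion is variance, which can fall far below that of independent sampling.

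**Optimal transition matrices.** Frigessi et al. (1992) optimize reversible chains on a finite space. Neal (2004) shows how nonreversibility can reduce asymptotic variance, and Chen et al. (2012) find the finite chains that minimize its average over observables. In our problem the state is continuous and only the number of components is finite. The main difficulty is the randomness left within a component.

**Stratification and antithetic sampling.** Haber (1966; 1967) draws a point in each cell, with or without its reflection. Owen (2008) reflects digits in scrambled nets, and Chopin & Gerber (2022) treat higher smoothness. These works count function evaluations. An exact reflection varies continuously with the previous point, so it cannot be supplied by finitely many state-independent candidates. Our construction combines local reflection with error feedback, an idea familiar from sigma–delta quantization (Daubechies & DeVore, 2003). Our lower bound uses randomly signed bumps (Bakhvalov, 1959), resolvent martingales (Kipnis & Varadhan, 1986; Maxwell & Woodroofe, 2000) and a discrete form of Riesz's rising-sun argument. We know of no earlier sharp rate in the number of components.

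## 3 VARIANCE LIMITS FOR PROPOSAL SELECTION

Fix a target $\pi$ on $\mathbb R^d$ and a measurable statistic $\xi:\mathbb R^d\to[0,1)^m$ that is uniform under $\pi$. Nothing else is assumed about $\pi$. For a stationary chain with $\pi$-invariant kernel $R$ and a bounded scalar or vector observable $f$, put

$$\operatorname{avar}(f,R)=\limsup_{N\to\infty}\frac1N\,\mathbb E\Big|\sum_{t=0}^{N-1}\big(f(X_t)-\pi f\big)\Big|^2,$$

where $|\cdot|$ is the Euclidean norm. For $1\le s\le2$, let $\mathcal F_s$ contain the functions $F\in C^1([0,1]^m)$ with

$$|\nabla F|\le1,\qquad |\nabla F(y)-\nabla F(y')|\le|y-y'|^{s-1}\quad(y\ne y').$$

The worst-case variances for smooth and for linear observables are

$$V_s(R)=\sup_{F\in\mathcal F_s}\operatorname{avar}(F\circ\xi,R),\qquad V_{\rm lin}(R)=\sup_{|\theta|\le1}\operatorname{avar}(\theta\cdot\xi,R)\le V_s(R).$$

Uniformity is a choice of coordinates. If a statistic $U$ has a positive $C^2$ density on the closed cube, its Rosenblatt (1952) transform is a $C^2$ diffeomorphism onto a uniform variable. The rates for $V_s$ then hold for functions of $U$, with constants depending on that density.

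**Samplers with $K$ candidates.** A $\pi$-invariant kernel $M$ is a *$K$-candidate kernel* if a step from $x$ can be simulated as follows.

1. Draw $(Z_1,\dots,Z_K)$ from a joint law that does not depend on $x$.
2. Choose the next state from $\{x,Z_1,\dots,Z_K\}$ by any randomized rule.

The rule may use full knowledge of $\pi$. Any sampler that selects one of $K$ fixed components, draws from it, and accepts or rejects has this form: draw once from each component and ignore the unused draws. Independent mixing, scalar switching and hard routing are therefore covered, as is i-SIR with $K$ fresh particles. Write $\bar\alpha$ for the stationary probability that $M$ moves.

**Theorem 1** (Optimal variance with $K$ candidates)**.** *Let $K\ge1$, $1\le s\le2$ and*

$$\gamma=\frac{4s}{(s+1)m}.$$

*(a) There is $c_m>0$, depending only on $m$, such that every $K$-candidate kernel $M$, every $\pi$-reversible kernel $P$ and every $0\le\lambda\le1$ satisfy*

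$$V_s\big((1-\lambda)P+\lambda M\big)\ \ge\ c_m\big(K^{-\gamma}+\rho\big),\qquad \rho=1-\lambda\bar\alpha. \tag{1}$$

*(b) There are a partition into at most $K$ blocks $B_a$ of equal mass and a map $G$ from states to block labels such that $M_\star(x,\cdot)=\pi(\cdot\mid B_{G(x)})$ is $\pi$-invariant, $\pi$-irreducible, and*

$$V_s(M_\star)\le52\,m^2K^{-\gamma}. \tag{2}$$

Here $\rho$ is the probability that a step is a local update or a rejection. For $s=2$, the exponent is $8/(3m)$. One kernel serves all of $\mathcal F_s$, and it draws from just one component per step. Inspecting all $K$ candidates can improve on it by at most a factor depending on $m$.

The kernel $M_\star$ has the same form as hard routing, which takes $G$ to be the block label $C$. The choice $G=C$ never leaves its block. Our $G$ has the same distribution as $C$ but reads a different digit of the state.

**Restricted selection rules.** Let $q=\sum_av_ar_a$ be a mixture with positive weights, and put $g_a=v_ar_a/q$. A *label selector* draws $A\sim g(x)$, then $B\sim T(A,\cdot)$, then $z\sim r_B$, where $T$ is a transition matrix with $vT=v$. If $q=\pi$, accepting every proposal preserves $\pi$, whether or not $T$ is reversible. We call this an *exact label selector*.

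Scalar switching allows any $q$ equivalent to $\pi$. It uses

$$T(a,b)=\tau\mathbf 1\{a=b\}+(1-\tau)v_b,\qquad-\min_a\frac{v_a}{1-v_a}\le\tau\le1,$$

and accepts with probability $1\wedge W(z)/W(x)$, where $W=\pi/q$.

**Proposition 2** (Cost of restricting the rule)**.** *Let $K\ge2$ and $1\le s\le2$. The infima over each class, with at most $K$ freely chosen components or candidates, have the following orders. The implied constants depend only on $m$.*

| Class | $\inf V_{\rm lin}$ | $\inf V_s$ |
|---|---|---|
| Scalar switching | $1$ | $1$ |
| Reversible $K$-candidate kernels | $K^{-2/m}$ | $1$ |
| Exact label selectors | $K^{-2/m}$ | $K^{-2/m}$ |
| All $K$-candidate kernels | $K^{-4/m}$ | $K^{-4s/((s+1)m)}$ |

For linear observables, a reversible rule thus needs order $K^2$ candidates to match the best nonreversible rule with $K$. For $s>1$, nonreversibility of $T$ does not suffice: exact label selectors stop at the stratified rate.

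**Imperfect components.** The second term of Equation (1) also has the correct order.

**Corollary 3** (Variance under uniform coverage)**.** *Take the blocks and map of Theorem 1(b), and write $\pi_a=\pi(\cdot\mid B_a)$. Suppose the components satisfy $r_a\ge(1-\delta)\pi_a$ with $0<\delta\le1/2$. Propose $z\sim r_{G(x)}$ and accept with probability $(1-\delta)\pi_{G(x)}(z)/r_{G(x)}(z)$. This kernel is $\pi$-invariant, irreducible and aperiodic. Its rejection rate is $\delta$, and its worst-case variance $V_s$ has order $K^{-\gamma}+\delta$, with constants depending only on $m$.*

**Outline of the lower bound.** Suppose the worst-case variance is $\varepsilon^2$. An approximate solution of the Poisson equation then attaches a vector $c_a$ to each candidate, and a typical centered value of $\xi$ lies within order $\varepsilon$ of some difference $c_a-c_b$. Covering the cube requires order $\varepsilon^{-m}$ such pairs.

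The chain must also estimate functions built from $n\asymp\varepsilon^{-m/s}$ disjoint bumps. We show that this forces the vectors $c_a$ to spread out, leaving only order $K^2/n$ usable pairs. Hence $K^2\gtrsim\varepsilon^{-m-m/s}$, which gives the exponent $\gamma$.

## 4 BLOCK PARTITIONS AND DIGIT SWITCHING

**Step 1: split the statistic into digits.** Take an even $L\ge2$ and an integer $D\ge1$. Divide $[0,1)^m$ into $n=L^m$ cells of side $1/L$. Index them as $Q_j$, $j\in\mathbb Z_n$, so that their centers satisfy $|z_{j+1}-z_j|\le2/L$. To obtain this order, number the cells along a snake path, then list the odd positions upward and the even positions downward. Since $n$ is even, the parity of $j$ is well defined.

Let $\mathcal D=\{-\frac{D-1}2,-\frac{D-1}2+1,\dots,\frac{D-1}2\}^m$. Every state has a unique expansion

$$\xi(x)=z_j+\frac{i}{LD}+\frac{k+e}{LD^2},\qquad i,k\in\mathcal D,\quad e\in[-\tfrac12,\tfrac12)^m. \tag{3}$$

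We call $i$ the coarse digit and $k$ the fine digit. Under $\pi$, the variables $j,i,k,e$ are independent and uniform.

**Step 2: inherit one digit and pass on the other.** Define the block label $C$ and the next label $G$ by

$$\begin{array}{lll} j\text{ even:}& C(x)=(j,k),& G(x)=(j+1,-i),\\ j\text{ odd:}& C(x)=(j,i),& G(x)=(j+1,-k).\end{array} \tag{4}$$

The blocks are $B_a=\{C=a\}$, and there are $(LD)^m$ of them. Both $C$ and $G$ are uniform on $\mathbb Z_n\times\mathcal D$. Therefore $M_\star(x,\cdot)=\pi(\cdot\mid B_{G(x)})$ preserves $\pi$ without an acceptance step.

Each draw inherits one digit and generates the other afresh. The fresh digit reappears with the opposite sign in a nearby cell at the next step, so its effect on a smooth observable cancels to first order. Appendix A.1 proves

$$V_s(M_\star)\le\frac{9m^2}{4L^{2s}}+\frac{m}{4L^2D^4},\qquad V_{\rm lin}(M_\star)\le\frac{m}{4L^2D^4}. \tag{5}$$

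**Step 3: balance the two errors.** For $K\ge3^m$, set

$$L=2\Big\lfloor\tfrac12K^{\frac{2}{(s+1)m}}\Big\rfloor,\qquad D=\Big\lfloor K^{\frac{s-1}{(s+1)m}}\Big\rfloor. \tag{6}$$

For smaller $K$, use a single block.

**A decimal example.** Let $m=1$, $L=100$ and $D=10$, so $K=1000$. Write $\xi=0.d_1d_2d_3d_4\ldots$. The first two digits identify the cell. The chain alternately hands $9-d_3$ and $9-d_4$ to the next draw, in the same decimal position. Equation (5) gives $V_2\le2.5\times10^{-8}$. For $F(y)=y$ both digits cancel exactly, and the asymptotic variance is $10^{-8}/12$. A sweep through 1000 equal strata has 100 times this variance. Scalar switching with 1000 components has variance at least $1/48$ (Appendix A.5).

## 5 LIMITATIONS

The construction needs an exactly uniform statistic, together with exact block conditionals or the coverage condition of Corollary 3. It shows what the architecture permits and does not address how to learn these objects. The gain diminishes as $m$ grows, and a run must be long enough to visit all $n$ cells.

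The lower bound concerns unweighted averages of time-homogeneous chains. It does not cover control variates or memory stored outside the candidates. We have not optimized constants. For smoothness above 2, our results place the optimal variance between the orders $K^{-4/m}$ and $K^{-8/(3m)}$, and we do not know the exact rate.

## 6 CONCLUSION

With exact block conditionals, component selection can cancel most of the randomness within blocks as well as the randomness between them. For observables with bounded Lipschitz gradient in an $m$-dimensional uniform statistic, the best worst-case variance with $K$ components has order $K^{-8/(3m)}$. Reaching it requires a nonreversible rule that rarely rejects.

## AI USE STATEMENT

An AI system produced the results and the text. No claim relies on numerical experiments.

## A PROOFS

### A.1 The upper bound and imperfect components

**Proof of Theorem 1(b).** Invariance was shown in Section 4. Run $M_\star$ from stationarity. The cell index is $j_t=j_0+t$. Let $O_t$ be the fresh digit of $X_t$, which is coarse for even $j_t$ and fine for odd $j_t$. Let $-O_{-1}$ be the other digit of $X_0$. Put $h_t=1/(LD)$ for even $j_t$ and $h_t=1/(LD^2)$ for odd $j_t$. Then

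$$\xi(X_t)=z_{j_t}+h_tO_t-h_{t-1}O_{t-1}+\frac{e_t}{LD^2}, \tag{A.1}$$

where $j_0$, $(O_t)_{t\ge-1}$ and $(e_t)_{t\ge0}$ are independent and uniform.

From any fixed starting state, the inherited digit is uniform after two steps. Thus

$$M_\star^t(x,\cdot)=\pi(\cdot\mid\xi\in Q_{j(x)+t}),\qquad t\ge2, \tag{A.2}$$

which proves irreducibility.

Fix $F\in\mathcal F_s$, put $S_N=\sum_{t<N}F(\xi(X_t))$, and condition on $j_0$. Changing one $e_t$ changes $S_N$ by at most $\sqrt m/(LD^2)$. Changing $O_{-1}$ or $O_{N-1}$ changes it by at most $\sqrt m/L$.

For $0\le t\le N-2$, changing $O_t$ moves $y=\xi(X_t)$ by a vector $\Delta$ with $|\Delta|\le\sqrt m/L$ and moves $y'=\xi(X_{t+1})$ by $-\Delta$. The change in $S_N$ is

$$\int_0^1\Delta\cdot\big[\nabla F(y+\theta\Delta)-\nabla F(y'-\theta\Delta)\big]\,d\theta .$$

The two arguments stay in consecutive cells, so their distance is at most $(2+\sqrt m)/L\le3\sqrt m/L$. The change is therefore at most $3mL^{-s}$ in absolute value, and it is zero for linear $F$.

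The Efron–Stein inequality in bounded-difference form says that a function of independent variables has variance at most $\frac14\sum_ib_i^2$ if changing variable $i$ changes it by at most $b_i$ (Boucheron et al., 2013, Corollary 3.2). Hence

$$\operatorname{Var}(S_N\mid j_0)\le\frac N4\Big(\frac{9m^2}{L^{2s}}+\frac m{L^2D^4}\Big)+\frac m{2L^2},$$

with the first term absent for linear $F$. Given $j_0$, each $\xi(X_t)$ is uniform in its cell, and any $n$ consecutive steps visit every cell once. Thus $\mathbb E[S_N\mid j_0]-N\int F$ is bounded in $N$. This proves Equation (5).

For $K\ge3^m$, both arguments of the floors in Equation (6) are at least one, so each floor loses at most a factor of two. We obtain

$$(LD)^m\le K,\qquad L^{-2s}\le16K^{-\gamma},\qquad L^{-2}D^{-4}\le64K^{-\gamma}.$$

Therefore $V_s\le(36m^2+16m)K^{-\gamma}$. For $K<3^m$, a single block gives independent draws and $V_s\le m/12$, while $K^{-\gamma}\ge3^{-8/3}>1/19$. Equation (2) holds in both cases. ∎

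**Proof of Corollary 3.** The kernel is $M_\delta=\delta I+(1-\delta)M_\star$, which is invariant, irreducible and aperiodic. Its stationary probability of not moving is $\delta$, so the lower bound follows from Theorem 1(a), proved below.

Let $f$ be bounded and centered. By Equation (A.2), the partial sums of $\sum_tM_\star^tf$ are eventually periodic. Their average over a period is a bounded solution $u$ of $u-M_\star u=f$. With a single block, take $u=f$.

Whenever $u-Ru=f$ with $u$ bounded, $\sum_{t<N}f(X_t)$ differs by a bounded amount from the martingale with increments $u(X_{t+1})-Ru(X_t)$. Therefore

$$\operatorname{avar}(f,R)=\pi(u^2)-\pi((Ru)^2)=2\pi(fu)-\pi(f^2).$$

The solution for $M_\delta$ is $u/(1-\delta)$, so

$$\operatorname{avar}(f,M_\delta)=\frac{\operatorname{avar}(f,M_\star)+\delta\,\pi(f^2)}{1-\delta}.$$

Now use Equation (2) and $\operatorname{Var}_\pi(F\circ\xi)\le m/12$. ∎

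### A.2 Approximate Poisson solutions

In Appendices A.2–A.4, $R=(1-\lambda)P+\lambda M$ and $\rho=1-\lambda\bar\alpha$ are as in Theorem 1(a), and $(X_t)$ is the stationary chain with kernel $R$.

**Lemma A.1.** *Let $\Phi$ be a bounded, centered vector observable with $\operatorname{avar}(\Phi,R)<\eta^2$. For all $\beta<1$ sufficiently close to one, the bounded functions $u=\sum_{k\ge0}\beta^kR^k\Phi$ and $w=\beta Ru$ satisfy $\Phi=u-w$ and*

$$\mathbb E|u(X_1)-w(X_0)|^2\le\eta^2, \tag{A.3}$$

$$\mathbb E|u(X_1)-Ru(X_0)|^2\le\eta^2,\qquad \pi|Ru-w|^2\le(1-\beta)\eta^2. \tag{A.4}$$

*Proof.* Put $\omega_k=\mathbb E[\Phi(X_0)\cdot\Phi(X_{|k|})]$ and

$$\sigma_N=\mathbb E\Big|\sum_{t<N}\Phi(X_t)\Big|^2=\sum_{|k|<N}(N-|k|)\omega_k.$$

Summing the series gives

$$A_\beta:=\sum_{k\in\mathbb Z}\beta^{|k|}\omega_k=(1-\beta)^2\sum_{N\ge1}\beta^{N-1}\sigma_N.$$

This is a weighted average of the numbers $\sigma_N/N$, and the weight of each fixed $N$ tends to zero as $\beta\uparrow1$. Thus $A_\beta<\eta^2$ for $\beta$ close to one. Moreover,

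$$A_\beta=2\pi(\Phi\cdot u)-\pi|\Phi|^2=\pi|u|^2-\pi|w|^2=\mathbb E|u(X_1)-Ru(X_0)|^2+(1-\beta^2)\pi|Ru|^2.$$

Since $Ru-w=(1-\beta)Ru$, Equation (A.4) follows. The left side of Equation (A.3) equals $\mathbb E|u(X_1)-Ru(X_0)|^2+(1-\beta)^2\pi|Ru|^2$, which is at most $A_\beta$. ∎

For any two states,

$$\Phi(X)+\Phi(X')=[u(X')-w(X)]+[u(X)-w(X')].$$

An exchangeable pair $(X,X')$ therefore satisfies

$$\mathbb E|\Phi(X)+\Phi(X')|^2\le4\,\mathbb E|u(X')-w(X)|^2. \tag{A.5}$$

**Lemma A.2.** *There is an absolute constant $c_0>0$ such that $V_s(R)\ge c_0\rho$.*

*Proof.* Let $\phi(y)=(y,y^2-\frac1{12})$ and $\Phi=\phi(\xi_1-\frac12)$. This observable is centered. Its first coordinate and half its second belong to $\mathcal F_s$, so $\operatorname{avar}(\Phi,R)\le5V_s(R)$.

We have $|\phi|^2\ge1/144$. Also, $\phi(y)+\phi(y')=0$ forces $y^2=1/12$, so

$$c_*=\int_{-1/2}^{1/2}\min_{|y'|\le1/2}|\phi(y)+\phi(y')|^2\,dy>0.$$

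Apply Lemma A.1 with any $\eta^2>5V_s(R)$. When $M$ does not move, $u(X_1)-w(X_0)=\Phi(X_0)$. A step of $P$ gives an exchangeable pair. Equations (A.3) and (A.5) yield

$$\eta^2\ge\frac{\lambda(1-\bar\alpha)}{144}+\frac{(1-\lambda)c_*}4.$$

Since $\rho=\lambda(1-\bar\alpha)+(1-\lambda)$, the claim follows. ∎

The next lemma is the only step in the proof of Theorem 1(a) that uses the candidates.

**Lemma A.3.** *Under Lemma A.1, there are vectors $c_1,\dots,c_K$ such that, outside a set of $\pi$-measure at most $2\rho+3\eta^2$, each $x$ has indices $a,b$ with*

$$|u(x)-c_a|\le2,\qquad|w(x)-c_b|\le1. \tag{A.6}$$

*For these indices, $|\Phi(x)-(c_a-c_b)|\le3$.*

*Proof.* Draw the candidates independently of $X_0$, even when the step uses $P$. With probability at least $1-\rho$, the state $X_1$ is a candidate. By Equation (A.3), $|u(X_1)-w(X_0)|\le1$ with probability at least $1-\eta^2$. Hence

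$$\Pr\Big(\min_b|w(X_0)-u(Z_b)|>1\Big)\le\rho+\eta^2.$$

By independence, some realization $c_b=u(z_b)$ satisfies $\pi(\min_b|w-c_b|>1)\le\rho+\eta^2$. Keep these vectors fixed. Using Equation (A.3) again, together with $X_1\sim\pi$, gives $\pi(\min_a|u-c_a|>2)\le\rho+2\eta^2$. ∎

### A.3 Bump observables spread out the Poisson solution

Let $n\ge8$. Let $\psi_1,\dots,\psi_n$ be $[0,1]$-valued observables, at most one of which is nonzero at any state. Assume that $\pi\psi_j\le1/n$ and that

$$H=\{x:\psi_j(x)=1\text{ for some }j\}$$

has $\pi(H)\ge0.9$. Suppose that $n$ of the coordinates of $\Phi$ are $\psi_j-\pi\psi_j$. Write $\|\cdot\|$ for the Euclidean norm of these coordinates alone. Then $\|\Phi(x)\|\le1+n^{-1/2}\le2$.

**Lemma A.4.** *Suppose Lemma A.1 applies with $\eta^2=10^{-3}$, and choose $\beta$ so that also $n(1-\beta)\le\eta^2$. For any vectors $c_1,\dots,c_K$, let $\nu(x)=\#\{b:\|u(x)-c_b\|\le7\}$. Then*

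$$\pi\big(\nu>\Gamma K/n\big)\le0.27,\qquad\Gamma=2\times10^5.$$

*Proof.* We follow the chain for $\ell=\lfloor n/8\rfloor\ge n/16$ steps. Let $\zeta_t=\sum_{i=1}^t[u(X_i)-Ru(X_{i-1})]$. This is a martingale with $\mathbb E|\zeta_\ell|^2\le\ell\eta^2$, and

$$u(X_t)-u(X_{t+1})=\Phi(X_t)-(\zeta_{t+1}-\zeta_t)-(Ru-w)(X_t). \tag{A.7}$$

Superscripts $j$ below denote bump coordinates.

*Step 1: control the errors by one increasing process.* Set $\tilde\zeta^j_0=0$. For $t\ge1$, set $\tilde\zeta^j_t=\zeta^j_t$ if $|\zeta^j_t-\tilde\zeta^j_{t-1}|\ge1/16$, and $\tilde\zeta^j_t=\tilde\zeta^j_{t-1}$ otherwise. Then $|\zeta_t^j-\tilde\zeta_t^j|<1/16$ at all times.

Each jump of $\tilde\zeta^j$ has size at least $1/16$, so its size is at most 16 times its square. The jumps are increments of $\zeta^j$ between successive stopping times. Truncating these times at $\ell$ and using orthogonality of martingale increments gives

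$$\mathbb E\sum_{t=1}^\ell|\tilde\zeta_t^j-\tilde\zeta_{t-1}^j|\le16\,\mathbb E(\zeta^j_\ell)^2.$$

Define the nondecreasing process

$$\Lambda_t=\sum_{i=1}^t\sum_{j=1}^n\Big(|\tilde\zeta_i^j-\tilde\zeta_{i-1}^j|+|(Ru-w)^j(X_{i-1})|\Big).$$

By Equation (A.4) and Cauchy–Schwarz,

$$\mathbb E\Lambda_\ell\le16\ell\eta^2+\ell\sqrt{n(1-\beta)}\,\eta\le17\ell\eta^2. \tag{A.8}$$

*Step 2: visits to $H$ produce displacement.* List the times in $\{0,\dots,\ell-1\}$ with $X_t\in H$ as $t_1<t_2<\cdots$. Fix two of them, $t_i<t_{i+k}$. Let $J$ be the set of bumps that equal one at one of the $k$ times $t_i,\dots,t_{i+k-1}$. Then $|J|\le k$.

Sum Equation (A.7) over $j\in J$ and $t_i\le t<t_{i+k}$. The bump values contribute at least $k$. Their centering subtracts at most $|J|\ell/n\le k/8$. Replacing $\zeta$ by $\tilde\zeta$ at the two endpoints costs at most $2|J|/16\le k/8$. Therefore

$$\sqrt k\,\|u(X_{t_i})-u(X_{t_{i+k}})\|\ \ge\ \sum_{j\in J}\big[u^j(X_{t_i})-u^j(X_{t_{i+k}})\big]\ \ge\ \frac{3k}4-(\Lambda_{t_{i+k}}-\Lambda_{t_i}). \tag{A.9}$$

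*Step 3: discard visits followed by large errors.* Call visit $i$ *spoiled* if $\Lambda_{t_{i+k}}-\Lambda_{t_i}>k/4$ for some later visit $i+k$ in the list. Take the first spoiled $i$ and such a $k$, remove the indices $i,\dots,i+k-1$, and repeat with the next remaining spoiled index. The removed intervals are disjoint and cover all spoiled visits. Since $\Lambda$ is nondecreasing, there are at most $4\Lambda_\ell$ spoiled visits.

If visit $i$ is not spoiled, Equation (A.9) gives

$$\|u(X_{t_i})-u(X_{t_{i+k}})\|\ge\sqrt k/2$$

for every later visit $i+k$. This exceeds 14 when $k>784$. A $\|\cdot\|$-ball of radius 7 therefore contains $u(X_{t_i})$ for at most 785 unspoiled visits.

*Step 4: count.* Summing over the balls centered at $c_1,\dots,c_K$ gives

$$\sum_{i\text{ unspoiled}}\nu(X_{t_i})\le785K.$$

At most $\ell/10$ unspoiled visits can thus have $\nu>7850K/\ell$. Since $7850/\ell\le\Gamma/n$,

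$$\#\{t<\ell:\nu(X_t)>\Gamma K/n\}\le\#\{t<\ell:X_t\notin H\}+4\Lambda_\ell+\ell/10.$$

Take expectations and divide by $\ell$. Stationarity and Equation (A.8) give $\pi(\nu>\Gamma K/n)\le0.1+0.068+0.1$. ∎

### A.4 The lower bound

**Proof of Theorem 1(a).** Write $V=V_s(R)$. By Lemma A.2, it suffices to prove $V\ge c'_mK^{-\gamma}$ when $\rho\le0.1$.

Let $L$ be the smallest integer such that

$$L^{(s+1)m}>2\Gamma\,6^mK^2, \tag{A.10}$$

and put $n=L^m$. Then $n\ge(2\Gamma)^{1/3}\ge8$. Also $L\le2(2\Gamma6^mK^2)^{1/((s+1)m)}$, so $L^{2s}\le C_mK^\gamma$ for a constant $C_m$ depending only on $m$.

Fix a smooth $\psi:\mathbb R^m\to[0,1]$, compactly supported in $(0,1)^m$, that equals one on a set of volume at least $0.9$. Choose $\kappa=\kappa(m)$ so that $|\nabla\psi|\le\kappa/2$ and the Hessian of $\psi$ has operator norm at most $\kappa$. The observables

$$\psi_j(x)=\psi(L\xi(x)-j),\qquad j\in\{0,\dots,L-1\}^m,$$

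satisfy the assumptions of Appendix A.3.

For signs $\sigma_j=\pm1$, let $F_\sigma(y)=\sum_j\sigma_j\psi(Ly-j)$. The supports are disjoint, so $|\nabla F_\sigma|\le\kappa L/2$ and

$$|\nabla F_\sigma(y)-\nabla F_\sigma(y')|\le\kappa L\min(1,L|y-y'|)\le\kappa L^s|y-y'|^{s-1}.$$

Thus $F_\sigma/(\kappa L^s)\in\mathcal F_s$. For each run length, the average of $\operatorname{Var}\sum_tF_\sigma(\xi(X_t))$ over the finitely many sign vectors equals $\sum_j\operatorname{Var}\sum_t\psi_j(X_t)$. It follows that

$$\Phi=\Big(L^s(\xi-\pi\xi),\ (\psi_j-\pi\psi_j)_j\Big)$$

satisfies $\operatorname{avar}(\Phi,R)\le(m+\kappa^2)L^{2s}V$.

Suppose this bound is less than $\eta^2=10^{-3}$. Apply Lemmas A.1, A.3 and A.4 with the same $u$, $w$ and vectors $c_a$. Call $x$ *good* if Equation (A.6) holds for some pair $(a,b)$ and $\nu(x)\le\Gamma K/n$. The good states have measure at least $1-0.203-0.27>1/2$. Assign one such pair to each good state.

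Every assigned pair has $\|c_a-c_b\|\le3+\|\Phi(x)\|\le5$. For each first index $a$ that occurs, fix a good state $x_a$ using it. Every $b$ paired with $a$ then satisfies $\|u(x_a)-c_b\|\le7$. So $a$ has at most $\nu(x_a)\le\Gamma K/n$ partners, and at most $\Gamma K^2/n$ pairs occur in total.

For a given pair, the first $m$ coordinates of $|\Phi(x)-(c_a-c_b)|\le3$ confine $\xi(x)$ to a cube of side $6L^{-s}$. Since $\xi$ is uniform,

$$\frac12\le\frac{\Gamma K^2}{L^m}\,\big(6L^{-s}\big)^m.$$

This contradicts Equation (A.10). Therefore

$$V\ge\frac{10^{-3}}{(m+\kappa^2)L^{2s}}\ge c'_mK^{-\gamma}.\qquad∎$$

### A.5 Restricted selection rules

**Proof of Proposition 2.** Here $\lambda=1$. We use an elementary quantization bound: any set $S$ of at most $k$ points satisfies

$$\mathbb E_\pi\operatorname{dist}(\xi,S)^2\ge\tfrac18(2k)^{-2/m}. \tag{A.11}$$

Indeed, cubes of side $(2k)^{-1/m}$ centered on $S$ cover at most half the volume. Independent sampling gives all upper bounds of order one.

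*Scalar switching.* Write $M_\tau$ for its kernel, which is reversible. The acceptance probability does not depend on $\tau$, so $M_\tau=\tau M_1+(1-\tau)M_0$.

Both $M_0$ and $M_1$ are positive operators, as is well known for $M_0$ (Liu, 1996). For bounded $f$, rejections contribute a nonnegative amount to $\mathbb E[f(X_0)f(X_1)]$. Accepted moves under $M_1$ contribute

$$\sum_av_a\iint f(x)f(z)\min\{W(x),W(z)\}\,r_a(dx)\,r_a(dz)=\sum_av_a\int_0^\infty\Big(\int_{W>t}f\,dr_a\Big)^2dt\ge0.$$

For $M_0$, use the single component $q$.

With at least three components, $\tau\ge-1/2$, so every lag-one correlation is at least $-1/2$. Lemma A.1 and Equation (A.5) give

$$\operatorname{avar}(\xi_1,M_\tau)\ge\tfrac14\operatorname{Var}_\pi\xi_1=\tfrac1{48}.$$

With at most two components, the bound for all kernels below gives a positive constant.

*Reversible kernels.* Lemma A.2, applied with the given kernel as $P$ and no global moves, gives $V_s\ge c_0$.

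For $\Phi=\xi-\pi\xi$, Lemma A.1 and Equation (A.5) give $\mathbb E|\Phi(X_0)+\Phi(X_1)|^2\le4mV_{\rm lin}$. The distance from $\Phi(X_0)$ to $\{0,-\Phi(Z_1),\dots,-\Phi(Z_K)\}$ is at most $|\Phi(X_0)+\Phi(X_1)|$. This set is independent of $X_0$, so Equation (A.11) yields $V_{\rm lin}\gtrsim K^{-2/m}$.

For the upper bound, use the cells of side $1/L$ as blocks, with $L=\lfloor K^{1/m}\rfloor$. With probability $1-L^{-2}$, draw from the reflection of the current cell through the center of the cube. Otherwise draw from a uniformly chosen cell. This kernel is reversible and irreducible. A linear function of the cell center has autocorrelations $(-(1-L^{-2}))^k$, so it contributes at most $L^{-2}/12$ to $V_{\rm lin}$. The offsets within cells are independent of each other and of the cell sequence. They contribute at most $L^{-2}/12$.

*Exact label selectors.* Apply Lemma A.1 to $\Phi=\xi-\pi\xi$ with any $\eta^2>mV_{\rm lin}$. Both labels $A,B$ have law $v$. Given them, $X_0\sim r_A$ and $X_1\sim r_B$ are independent. With variances summed over coordinates, Equation (A.3) gives

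$$\eta^2\ge\sum_av_a\big(\operatorname{Var}_{r_a}w+\operatorname{Var}_{r_a}u\big)\ge\frac12\sum_av_a\operatorname{Var}_{r_a}\xi\ge\frac1{16}(2K)^{-2/m}.$$

The last step applies Equation (A.11) to the component means. A cyclic sweep through the $L^m$ cells above is an exact label selector with $V_s\le m/(12L^2)$. Since $V_{\rm lin}\le V_s$, both entries follow.

*All kernels.* Theorem 1 gives the entry for $V_s$. For the linear upper bound, use Equation (5) with $L=2$ and $D=\lfloor K^{1/m}/2\rfloor$, or independent sampling if $K<2^m$.

For the linear lower bound, let $h=6(4K^2)^{1/m}$ and $\Phi=h(\xi-\pi\xi)$. Suppose that $mh^2V_{\rm lin}<\eta^2=10^{-3}$. On a rejection, $u(X_1)-w(X_0)=\Phi(X_0)$, so Equation (A.3) gives

$$\rho\le\pi(|\Phi|<1)+\eta^2\le(2/h)^m+\eta^2<0.1.$$

Lemma A.3 then places $\Phi$ within distance 3 of one of $K^2$ points with probability at least $0.79$. Uniformity bounds this probability by $K^2(6/h)^m=1/4$, a contradiction. Hence $V_{\rm lin}\ge10^{-3}/(mh^2)\gtrsim K^{-4/m}$. ∎
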